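# Neighborhood selection without block labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the latent variable block model of Wang and Polonik (2017), dependence between the $K$ blocks of a network is described by a Gaussian graphical model. It is estimated from independent networks whose blocks carry the same labels. We ask what can be learned when blocks cannot be matched from one network to the next. Recovering the graph up to isomorphism then requires exponentially many networks, even if the graph consists of two paths. Its local structure is much cheaper. If edges are separated from non-edges by the size of their correlations, the minimax number of networks needed to estimate the density of a connected $r$-vertex subgraph has exact order $K^{r-2}$, whichever subgraph it is. Without this separation polynomially many networks still suffice, but no single exponent works, even for counting edges. The upper bounds need only blocks of bounded size, and the lower bounds hold for every block size.

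## 1 Introduction

A population of networks, such as the friendship networks of many schools, allows one to study how different parts of a network vary together. We represent an undirected network by its adjacency matrix $Y$, and suppose that its nodes are divided into $K$ blocks. Schweinberger and Handcock (2015) allow dependence only inside blocks. Wang and Polonik (2017) instead model dependence between blocks. If $z[i]$ is the block of node $i$, their edges are conditionally independent with

$$Y_{ij}\mid (p_{kl})\sim \mathrm{Bernoulli}(p_{z[i],z[j]}). \tag{1.1}$$

Without covariates, the within-block probabilities are

$$p_{kk}=\Lambda(\mu+\eta_k),\qquad \eta\sim N(0,\Sigma),\qquad \Lambda(x)=1/(1+e^{-x}). \tag{1.2}$$

The object of interest is the graph $G=G(\Sigma)$ on $[K]=\{1,\dots,K\}$ whose edges are the nonzero off-diagonal entries of $D=\Sigma^{-1}$. Wang and Polonik estimate it from $n$ independent networks by adapting the neighborhood selection of Meinshausen and Bühlmann (2006). For bounded degrees and partial correlations bounded below, their Theorem 3.2 gives exact recovery with $n$ an arbitrarily small power of $K$.

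This presupposes that block $k$ can be recognized in every network. If the networks are anonymized, or if each is clustered separately, we obtain the blocks but not their labels. We therefore replace (1.2) by

$$p^{(t)}_{kk}=\Lambda\big(\mu+\eta^{(t)}_{\psi_t(k)}\big),\qquad t=1,\dots,n, \tag{1.3}$$

where the $\eta^{(t)}\sim N(0,\Sigma)$ and the uniform random permutations $\psi_t$ are independent and unobserved. Nothing else should reveal the labels. So each block has the same number $m$ of node pairs, and the $p_{kl}$, $k<l$, are i.i.d. from a fixed law, independently of the rest. The intercept $\mu$ is known.

In (1.3) one cannot regress one block on another, or even compute their sample correlation. What can still be learned about $G$, and from how many networks?

We show that exact recovery up to isomorphism needs $e^{cK}$ networks, whereas the distribution of neighborhoods can be learned from polynomially many. Under a correlation gap we find the exact order for every connected subgraph. The average degree takes a bounded number of networks, triangles take order $K$, and any connected pattern on $r$ blocks takes order $K^{r-2}$.

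We know of no earlier sample-size results for this problem, but several lines of work are close.

- Anderson and Ghurye (1977) study identification of normal parameters from the law of the maximum, without rates.
- Han and Niles-Weed (2024) bound distances between shuffled vectors whose coordinates are independent but have different laws. Here all coordinates have the same law, and only their dependence is informative.
- In orbit recovery, the lowest degree of a separating invariant determines the sample size (Bandeira et al., 2023). Our rate has the same flavor. That theory fixes the group and lets the noise grow, while here the group grows.
- Shuffled regression (Unnikrishnan et al., 2015; Pananjady et al., 2016) has a known design and a single permutation. Kolaczyk et al. (2020) study averages of unlabeled networks.

Section 2 collects notation. Section 3 contains the assumptions and results, and the proofs are in the Appendix (Section 4).

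## 2 Some preliminary facts

Let $Q_\Sigma$ be the law of $\eta\sim N(0,\Sigma)$ after a uniform random permutation of its coordinates.

**Fact 2.1.** *$Q_\Sigma$ determines $\Sigma$ up to a simultaneous permutation of rows and columns. The total variation and Hellinger distances between the laws of one network under $\Sigma$ and $\Sigma'$ are at most those between $Q_\Sigma$ and $Q_{\Sigma'}$.*

The first statement is the identifiability of finite normal mixtures (Yakowitz and Spragins, 1968). The second holds because the network is a randomized function of the permuted vector.

Our estimators use cumulants of sums over blocks. For a partition $\pi$ of $[r]$ into $|\pi|$ cells, put $a_\pi=(-1)^{|\pi|-1}(|\pi|-1)!$. For a random vector $\xi=(\xi_1,\dots,\xi_K)$, define the ordinary and the factorial cumulant by

$$\kappa_\xi(f_1,\dots,f_r)=\operatorname{cum}\Big(\sum_kf_1(\xi_k),\dots,\sum_kf_r(\xi_k)\Big),$$

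$$\kappa^*_\xi(f_1,\dots,f_r)=\sum_\pi a_\pi\prod_{B\in\pi}\ \sum_{(k_i)_{i\in B}\text{ distinct}}\mathrm E\prod_{i\in B}f_i(\xi_{k_i}). \tag{2.1}$$

These are the coefficients of $u_1\cdots u_r$ in the formal series $\log \mathrm E\prod_k e^{\sum_iu_if_i(\xi_k)}$ and $\log \mathrm E\prod_k(1+\sum_iu_if_i(\xi_k))$, respectively. Expanding the exponential modulo the $u_i^2$ gives the following standard relation.

**Fact 2.2.** *With $f_B=\prod_{i\in B}f_i$,*

$$\kappa_\xi(f_1,\dots,f_r)=\sum_\pi\kappa_\xi^*(f_B:B\in\pi).$$

*By induction, $\kappa^*_\xi(f_1,\dots,f_r)$ is in turn a fixed linear combination of the $\kappa_\xi(f_B:B\in\pi)$.*

Choose $m_0\le m$ node pairs in each block, without looking at the edges, and let $S_k$ count the edges among them. Sums over blocks are unaffected by the permutation, so we may index the $S_k$ as in (1.2). Put $\bar g(x)=\mathrm E[g(S_k)\mid\eta_k=x]$.

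**Fact 2.3.** *We have $\kappa_S^*(g_1,\dots,g_r)=\kappa^*_\eta(\bar g_1,\dots,\bar g_r)$. The functions $\bar g$ are exactly the polynomials in $\Lambda(\mu+x)$ of degree at most $m_0$.*

This follows from the conditional independence of the $S_k$, and because the Bernstein polynomials form a basis.

## 3 Selection from unlabeled blocks

Write $\|\cdot\|_\infty$ for the maximum absolute row sum and $\|\cdot\|$ for the spectral norm. The constants $M\geq1$, $\theta>0$ and $\tau\ge0$ below do not depend on $K$.

- **A1** *Summable dependence.* $\Sigma$ has unit diagonal, $\|\Sigma\|_\infty\le M$ and $\|D\|_\infty\le M$.
- **A2** *Edge strength.* $|d_{ab}|\ge\theta$ for every edge $ab$.
- **A3** *Correlation gap.* $|\sigma_{ab}|\ge\tau+\theta$ for every edge, and $|\sigma_{ab}|\le\tau$ for all other pairs $a\ne b$.

Let $\mathcal C(M,\theta)$ be the class of matrices, of all sizes $K$, satisfying A1 and A2. Their graphs have degree at most $M/\theta$. These are the conditions B1 of Wang and Polonik in the case of bounded degrees and non-vanishing partial correlations, together with a bound on $\|\Sigma\|_\infty$. Let $\mathcal S(M,\theta,\tau)$ be the subclass that also satisfies A3.

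For $0<\rho<1$, let $R_w=(\rho^{|i-j|})_{i,j\le w}$ be the AR(1) matrix, whose graph is a path. Direct sums of such matrices satisfy A1–A3 with $M=(1+\rho)/(1-\rho)$, $\tau=\rho^2$ and $\theta=\rho-\rho^2$.

### 3.1 Exact recovery

**Theorem 3.1.** *Let $K\ge6$ and $w=\lfloor K/2\rfloor-1$. Put $\Sigma=R_w\oplus R_{K-w}$ and $\Sigma'=R_{w+1}\oplus R_{K-w-1}$. Their graphs are not isomorphic, and*

$$\mathrm{TV}(Q_\Sigma,Q_{\Sigma'})\le\rho^{w-1}.$$

*Hence, for every $m$, any estimator of the isomorphism class of $G$ fails under one of the two models with probability at least $(1-n\rho^{w-1})/2$.*

We therefore turn to local structure. For a connected graph $F$ on $[r]$, $r\ge 2$, define its induced density by

$$t_F(G)=K^{-1}\,\#\big\{(k_1,\dots,k_r)\text{ distinct}:\ k_ik_j\in E(G)\iff ij\in E(F)\big\}.$$

For a single edge this is the average degree.

### 3.2 Estimation by cumulants

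Fix a class of matrices satisfying A1. Consider the linear span of the functionals

$$\Sigma\mapsto K^{-1}\kappa^*_\eta(f_1,\dots,f_j),\qquad j\le r,\quad f_i\text{ polynomials}.$$

Let $\mathcal V_r$ be its closure under uniform convergence on the class. Uniformity is thus required over all $K$ at once.

**Lemma 3.1.** *Let $\phi\in\mathcal V_r$, $r\ge2$, and $\varepsilon>0$. There are constants $m_0,C$ and an estimator $\hat\phi$ such that, for all $m\ge m_0$, all $n$ and all $\Sigma$ in the class,*

$$P\big(|\hat\phi-\phi(\Sigma)|>\varepsilon\big)\le CK^{r-2}/n .$$

The estimator is a fixed linear combination of cumulant estimates. It is computed in time $O(nK)$.

### 3.3 Counting subgraphs under a correlation gap

For a symmetric $r\times r$ matrix $Z$ and a multi-index $\alpha$, let

$$W_\alpha(Z)=\partial_x^\alpha\, e^{x^TZx/2}\big|_{x=0}.$$

When $Z$ is a covariance matrix, this is a moment of $N(0,Z)$. Cumulants give access to sums of $W_\alpha$ over submatrices of $\Sigma$.

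The $W_\alpha$ do not span a dense set of functions. For $r\ge4$ they all satisfy $\partial_{Z_{12}}\partial_{Z_{34}}W=\partial_{Z_{13}}\partial_{Z_{24}}W$. The next lemma shows that they nevertheless approximate the indicator of any pattern of large entries.

Let $\mathcal Z_0$ be the set of real symmetric $r\times r$ matrices with entries bounded by $M$ and no off-diagonal entry of modulus in $(\tau,\tau+\theta)$. Let $\mathcal Z$ be the compact set of complex symmetric matrices within entrywise distance $\theta/8$ of $\mathcal Z_0$. Put $h_F(Z)=1$ if the pairs $i\neq j$ with $|\operatorname{Re}Z_{ij}|>\tau+\theta/2$ are exactly the edges of $F$, and $h_F(Z)=0$ otherwise.

**Lemma 3.2.** *On $\mathcal Z$, the function $h_F$ is a uniform limit of real linear combinations of the $W_\alpha$ with all $\alpha_i$ even.*

This leads to the main results.

**Theorem 3.2.** *Let $F$ be connected with $r\ge2$ vertices, and let $\varepsilon>0$. There are constants $m_0,C$ and an estimator $\hat t_F$ such that, for all $m\ge m_0$, all $n$ and all $\Sigma\in\mathcal S(M,\theta,\tau)$,*

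$$P\big(|\hat t_F-t_F(G)|>\varepsilon\big)\le CK^{r-2}/n .$$

**Theorem 3.3.** *For every $\Delta$ there is $\theta_0>0$ with the following property. Let $0<\theta\le\theta_0$, and let $F$ be any connected graph with $r\ge3$ vertices and maximum degree at most $\Delta$. Then there are $\varepsilon_0,c,K_0>0$ such that, for all $m$, all $K\ge K_0$ and all $n\le cK^{r-2}$,*

$$\inf_{\hat t}\ \sup_{\Sigma}\ P\big(|\hat t-t_F(G)|>\varepsilon_0\big)\ge\tfrac13 .$$

*The supremum is over the $K\times K$ matrices in $\mathcal S(2,\theta,\theta)$.*

**Remark.** Fix $\varepsilon\le\varepsilon_0$ and let $m\ge m_0$. In the class of Theorem 3.3, the least $n$ giving error probability at most $1/4$ has exact order $K^{r-2}$. The same class serves for all $F$ of degree at most $\Delta$, so the growth of the exponent with $r$ is not caused by weakening edges. Larger blocks do not change the exponent, and neither does observing the shuffled $\eta$ itself.

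**Example.** For the average degree the construction is elementary. If $\mathrm{He}_j$ is the $j$th Hermite polynomial, then $\operatorname{Var}\sum_k\mathrm{He}_j(\eta_k)=j!\sum_{a,b}\sigma_{ab}^j$. By the Weierstrass theorem there is a polynomial $\sum_{j\ge1}c_jx^j$ within $\varepsilon|x|/M$ of $1\{|x|>\tau\}$ for all $|x|\le 1$ outside the gap. Then

$$K^{-1}\sum_j\frac{c_j}{j!}\operatorname{Var}\sum_k\mathrm{He}_j(\eta_k)$$

is within $\varepsilon$ of one plus the average degree.

### 3.4 Extension to models without a correlation gap

Without A3, the edges cannot be read off $\Sigma$. We reach $D$ by analytic continuation along the matrices $(D+\lambda I)^{-1}$. The cost remains polynomial in $K$, but the exponent necessarily changes.

**Theorem 3.4.**

*(a) For every connected $F$ and every $\varepsilon>0$ there are constants $q,m_0,C$ and an estimator $\hat t_F$ such that, for all $m\ge m_0$, all $n$ and all $\Sigma\in\mathcal C(M,\theta)$,*

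$$P\big(|\hat t_F-t_F(G)|>\varepsilon\big)\le CK^{q}/n .$$

*(b) Let $\theta\le1/9$ and let $F$ be a single edge. The conclusion of Theorem 3.3 holds over $\mathcal C(2,\theta)$ for*

$$n\le cK^{\lfloor\log_3(1/\theta)\rfloor-1},$$

*even if $G$ is known to be a union of paths.*

The *$\ell$-neighborhood distribution* of $G$ is the law of the rooted isomorphism class of the ball of radius $\ell$ around a uniformly chosen vertex.

**Corollary 3.1.** *Let A1 and A2 hold, and fix $\ell$ and $\varepsilon>0$. There are $q,m_0,C$ such that, for $m\ge m_0$ and $n\ge CK^q$, each of the following can be done with probability at least $0.99$.*

1. *Estimate the $\ell$-neighborhood distribution of $G$ within $\varepsilon$ in total variation.*
2. *If $G$ is planar and $K$ is large, find a graph that becomes isomorphic to $G$ after changing at most $\varepsilon K$ edges.*

**Remark.** For unions of paths, recovery up to $\varepsilon K$ edges thus takes polynomially many networks, while exact recovery takes at least exponentially many. We do not determine the best exponent in Theorem 3.4(a), nor an upper bound for exact recovery. The dependence of $m_0$ and $C$ on $\varepsilon$ is not quantified, and these constants may be large.

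## 4 Appendix: proofs

Constants $C$ and $c$ may change from line to line. They never depend on $K$, $n$ or the particular $\Sigma$ in the class.

### 4.1 Proof of Theorem 3.1

The smallest components of the two graphs have $w$ and $w+1$ vertices, so the graphs are not isomorphic.

Let $X,X'$ be independent $N(0,R_w)$ vectors, viewed as stationary Markov chains. Continue $X$ one step to the left. Then continue either $X$ or $X'$ by $K-2w-1$ steps to the right, and shuffle all the values. The first choice produces $Q_\Sigma$ and the second produces $Q_{\Sigma'}$.

The vectors $U=(X+X')/\sqrt2$ and $V=(X-X')/\sqrt2$ are again independent $N(0,R_w)$. Put $s_i=\operatorname{sign}V_i$, and write $|V|$ for the vector of absolute values. The unordered pairs $\{X_i,X_i'\}$ are determined by $(U,|V|)$, and $s_i$ says which member of the pair is $X_i$. Hence one Markov kernel produces $Q_\Sigma$ from $(U,|V|,s_1,s_w)$ and $Q_{\Sigma'}$ from $(U,|V|,s_1,-s_w)$.

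Given $(U,|V|)$, the law of the signs is proportional to $\exp(\sum_i\beta_is_is_{i+1})$, where $\beta_i=\rho|V_iV_{i+1}|/(1-\rho^2)$. So $s_1$ and the products $s_is_{i+1}$ are conditionally independent. The pair $(s_1,s_w)$ therefore has conditional probabilities $(1+s_1s_w\Theta)/4$, with $\Theta=\prod_i\tanh\beta_i\ge0$.

Changing the sign of $s_w$ moves this conditional law by $\Theta$ in total variation. By Sheppard's formula,

$$\mathrm{TV}(Q_\Sigma,Q_{\Sigma'})\le \mathrm E\,\Theta=\mathrm E\,s_1s_w=\tfrac2\pi\arcsin(\rho^{w-1})\le\rho^{w-1}.$$

Fact 2.1 and subadditivity of total variation over the $n$ networks give the last assertion. ∎

### 4.2 Proof of Lemma 3.1

Call a partition $\pi$ *admissible* for $\mathbf k\in[K]^r$ if $k_i\ne k_j$ whenever $i\neq j$ lie in the same cell. For a symmetric $K\times K$ matrix $A$, let $A[\mathbf k,\pi]$ be the $r\times r$ matrix with entry $A_{k_ik_j}$ if $i,j$ lie in the same cell, and $0$ otherwise. For a function $h$ of symmetric $r\times r$ matrices, put

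$$T_A(h)=K^{-1}\sum_{\mathbf k\in[K]^r}\ \sum_{\pi\text{ admissible}}a_\pi\,h(A[\mathbf k,\pi]). \tag{4.1}$$

Gaussian expectations factor over the cells of $\pi$. So (2.1) gives

$$K^{-1}\kappa^*_\eta(f_1,\dots,f_r)=T_\Sigma(h),\qquad h(Z)=\mathrm E_{x\sim N(0,Z)}\prod_if_i(x_i). \tag{4.2}$$

For $f_i(x)=x^{\alpha_i}$ we have $h=W_\alpha$.

The following is a tree bound of the kind used in cluster expansions (see Malyshev and Minlos, 1991).

**Lemma 4.1.** *Let $\|A\|_\infty\le M$. Suppose that $h$ is holomorphic with $|h|\le1$ on an open set of complex symmetric matrices that contains the open entrywise $\delta$-ball around every matrix appearing in (4.1). Then $|T_A(h)|\le C(r,M,\delta)$.*

*Proof.* Fix $\mathbf k$. Call a pair $ij$ *weak* if $k_i\ne k_j$ and $|A_{k_ik_j}|\le\delta/4$. In the inner sum of (4.1), replace $A_{k_ik_j}$ by a complex variable $z_{ij}$ for each weak pair. This gives a holomorphic function $\Psi(z)$, bounded by $C(r)$ on the polydisc $|z_{ij}|\le\delta/2$.

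Suppose that $[r]$ splits into nonempty sets $J,J'$ such that all pairs across the split are weak and have $z_{ij}=0$. We claim that $\Psi(z)=0$.

In this case both the admissibility of $\pi$ and the argument of $h$ depend only on the restrictions of $\pi$ to $J$ and $J'$. Fix these restrictions, with $b$ and $b'$ cells. Write $(x)_j=x(x-1)\cdots(x-j+1)$. Counting the colorings of these cells with $x$ colors that are injective on each side gives

$$\sum_\pi(x)_{|\pi|}=(x)_b\,(x)_{b'},$$

where the sum is over partitions with the given restrictions. The coefficient of $x$ is $\sum_\pi a_\pi$ on the left and $0$ on the right. This proves the claim.

Consequently, for each monomial in the Taylor series of $\Psi$, its variables together with the non-weak pairs form a connected graph on $[r]$. This graph contains a spanning tree $\mathcal T$.

By Cauchy's estimate, a monomial of degree $j$ has coefficient at most $C(2/\delta)^j$. At the actual entries $|z_{ij}|\le\delta/4$, so the resulting geometric series converge. Summing them for each tree gives

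$$|\Psi|\le C\sum_{\mathcal T}\prod_{ij\in\mathcal T}\Big(1\{k_i=k_j\}+\frac4\delta|A_{k_ik_j}|\Big).$$

Here we used that the factor of a non-weak pair is at least one. Summing over $\mathbf k$ from the leaves inward bounds the contribution of each tree by $CK(1+4M/\delta)^{r-1}$. ∎

**Lemma 4.2.** *Put $\|f\|_*=\int|f(x)|e^{-x^2/(4M)}dx$. Under A1,*

$$|\kappa_\eta^*(f_1,\dots,f_r)|\le C(r,M)\,K\prod_i\|f_i\|_*.$$

*Proof.* The matrices $\Sigma[\mathbf k,\pi]$ lie in the compact convex set of real symmetric matrices with spectrum in $[1/M,M]$. On a small convex complex neighborhood of this set, $\operatorname{Re}(Z^{-1})\succeq I/(2M)$ and $|\det Z|\ge c$. There the function $h$ of (4.2) has the holomorphic extension

$$(2\pi)^{-r/2}(\det Z)^{-1/2}\int\prod_if_i(x_i)\,e^{-x^TZ^{-1}x/2}\,dx .$$

It is bounded by $C\prod_i\|f_i\|_*$, and Lemma 4.1 applies. ∎

We now prove Lemma 3.1.

*Bias.* Continuous functions of compact support are dense for $\|\cdot\|_*$. By the Weierstrass theorem on $[0,1]$, each of them is a uniform limit of polynomials in $\Lambda(\mu+x)$.

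By Lemma 4.2 and multilinearity, we may therefore replace the polynomials in the definition of $\mathcal V_r$ by polynomials in $\Lambda(\mu+x)$, with arbitrarily small uniform error. By Facts 2.3 and 2.2, for some $m_0$ the functional $\phi$ is uniformly within $\varepsilon/2$ of a fixed linear combination of terms

$$K^{-1}\kappa_S(g_1,\dots,g_j),\qquad j\le r.$$

*Variance.* Let $U_i^{(t)}=\sum_kg_i(S^{(t)}_k)$, which can be computed without labels. By Facts 2.2 and 2.3 and Lemma 4.2, each cumulant of $U_i$ is $O(K)$. Hence $\mathrm E(U_i-\mathrm EU_i)^{2j}\le CK^j$.

With $\omega=e^{2\pi \mathrm i/j}$, we use the statistic of Good (1975),

$$\frac1j\operatorname{Re}\prod_{i=1}^j\sum_{t=1}^j\omega^tU_i^{(t)}. \tag{4.3}$$

A joint cumulant of $l$ of the factors is $\sum_t\omega^{lt}$ times the corresponding cumulant of the $U_i$. It vanishes for $l<j$. So (4.3) has mean $\kappa_S(g_1,\dots,g_j)$.

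For $j\ge2$, centering the $U_i$ does not change (4.3), and Hölder's inequality bounds its variance by $CK^j$. The same bound is immediate for $j=1$.

Divide (4.3) by $K$, average over $\lfloor n/r\rfloor$ disjoint groups of networks, and form the linear combination. The result has bias at most $\varepsilon/2$ and variance at most $CK^{r-2}/n$. Chebyshev's inequality completes the proof. For $n<r$ the assertion is trivial once $C\ge r$. ∎

### 4.3 Proof of Lemma 3.2 and Theorem 3.2

Call a finite complex Borel measure $\nu$ on $\mathcal Z$ *null* if $\int W_\alpha\,d\nu=0$ for all $\alpha$. Equivalently, the entire function

$$\hat\nu(x)=\int e^{x^TZx/2}\,d\nu(Z)$$

vanishes on $\mathbb C^r$.

Put $\delta=\theta/8$. On $\mathcal Z$, the number $\operatorname{Re}Z_{12}$ lies in one of three ranges: at most $-\tau-\theta+\delta$, of modulus at most $\tau+\delta$, or at least $\tau+\theta-\delta$. These ranges are $6\delta$ apart. They split $\mathcal Z$ into three compact pieces.

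**Claim 4.1.** *The restriction of a null measure to each piece is null.*

*Proof.* Fix $s\in[1,2]$, and take $x=(v,\mathrm isv,y)$ with $v\in\mathbb C$ and $y=(y_3,\dots,y_r)\in\mathbb C^{r-2}$. Then

$$x^TZx=v^2\zeta+2v\sum_{j\ge3}(Z_{1j}+\mathrm isZ_{2j})y_j+\sum_{j,l\ge3}Z_{jl}y_jy_l,$$

where $\zeta=\zeta(Z)=Z_{11}-s^2Z_{22}+2\mathrm isZ_{12}$.

We have $|\operatorname{Im}\zeta-2s\operatorname{Re}Z_{12}|\le5\delta$. So the values of $\operatorname{Im}\zeta$ on different pieces differ by at least $12\delta-10\delta>0$. The three pieces are thus mapped by $\zeta$ into the interiors of three disjoint closed rectangles.

Fix a multi-index $\beta$, let $e\in\{0,1\}$ be the parity of $|\beta|$, and put $u=v^2/2$. Then

$$\partial_y^\beta e^{x^TZx/2}\big|_{y=0}=v^e\,e^{u\zeta}\sum_ju^jb_j(Z)$$

for finitely many polynomials $b_j$. For $g$ holomorphic near the rectangles, define

$$\mathcal L(g)=\sum_j\int g^{(j)}(\zeta(Z))\,b_j(Z)\,d\nu(Z).$$

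Since $\nu$ is null, $\mathcal L$ vanishes on $g(\zeta)=e^{u\zeta}$ for every $u$. Differentiating at $u=0$ shows that it vanishes on polynomials.

The union of the rectangles has connected complement. By Runge's theorem, every $g$ holomorphic near it is a uniform limit of polynomials on it. The derivatives then converge uniformly on $\zeta(\mathcal Z)$, so $\mathcal L(g)=0$.

Take $g=e^{u\zeta}$ near one rectangle and $g=0$ near the other two. For the corresponding restriction $\nu'$ of $\nu$, we obtain $\partial_y^\beta\hat\nu'(v,\mathrm isv,0)=0$.

This holds for all $\beta$, so $\hat\nu'(v,\mathrm isv,y)=0$ for all $v,y$ and all $s\in[1,2]$. By analyticity it holds for all complex $s$. Such points are dense in $\mathbb C^r$, so $\hat\nu'=0$. ∎

*Proof of Lemma 3.2.* Apply the claim successively to all pairs $ij$. A null measure remains null, and in particular has total mass zero, after restriction to any set defined by choosing one range for each pair. The set $\{h_F=1\}$ is a finite disjoint union of such sets. Hence $\int h_F\,d\nu=0$ for every null $\nu$.

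The function $h_F$ is continuous on $\mathcal Z$. By the Hahn–Banach and Riesz theorems, it lies in the closed complex span of the $W_\alpha$.

Both $\mathcal Z$ and $h_F$ are invariant under complex conjugation, so the coefficients may be taken real. Both are also invariant under $Z_{ij}\mapsto s_is_jZ_{ij}$ with $s_i=\pm1$. This map multiplies $W_\alpha$ by $\prod_is_i^{\alpha_i}$. Averaging over the signs removes every $\alpha$ with an odd entry. ∎

**Lemma 4.3.** *Let $F$ be connected and $\varepsilon>0$. There is a real linear combination $W$ of the $W_\alpha$ with all $\alpha_i$ even such that*

$$|t_F(G_A)-T_A(W)|\le\varepsilon$$

*for every real symmetric $A$ with $\|A\|_\infty\le M$ and no off-diagonal entry of modulus in $(\tau,\tau+\theta)$. Here $G_A$ is the graph of pairs with $|A_{ab}|>\tau$.*

*Proof.* All matrices $A[\mathbf k,\pi]$ in (4.1) lie in $\mathcal Z_0$. Since $F$ is connected, $h_F(A[\mathbf k,\pi])=0$ unless $\pi$ has one cell. Therefore $T_A(h_F)=t_F(G_A)$.

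The function $h_F$ is locally constant, hence holomorphic in the interior of $\mathcal Z$. Lemma 4.1 gives $|T_A(h_F-W)|\le C\sup_{\mathcal Z}|h_F-W|$. Now apply Lemma 3.2. ∎

*Proof of Theorem 3.2.* Under A3 we have $G_\Sigma=G$. Lemma 4.3 and (4.2) show that $\Sigma\mapsto t_F(G)$ belongs to $\mathcal V_r$ on the class $\mathcal S(M,\theta,\tau)$. Apply Lemma 3.1. ∎

### 4.4 Proof of Theorem 3.3

Say that two $g\times g$ correlation matrices $\Gamma,\Gamma'$, with $g\ge r$, *agree below order $r$* if the first $r-1$ coordinates have the same law under $Q_\Gamma$ and $Q_{\Gamma'}$. Write $H$ for the Hellinger distance.

**Lemma 4.4.** *Suppose that $\Gamma,\Gamma'$ agree below order $r$ and have spectrum in $(0,2)$. Let $K\ge 2g$ and $b=\lfloor K/(2g)\rfloor$. Let $\Sigma$ and $\Sigma'$ be the direct sums of $b$ copies of $\Gamma$ and of $\Gamma'$, respectively, with $I_{K-bg}$. Then*

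$$H^2(Q_\Sigma,Q_{\Sigma'})\le CK^{2-r}.$$

*Proof.* We first exchange one copy. Let $N=K-(b-1)g\ge K/2$. In this step, densities and expectations refer to the standard Gaussian measure.

Let $u,u'$ be the densities of $Q_\Gamma,Q_{\Gamma'}$. They are square integrable because the spectra lie below $2$. The density of $Q_{\Gamma\oplus I_{N-g}}$ is the U-statistic

$$L(x)=\binom Ng^{-1}\sum_{J\subset[N],\,|J|=g}u(x_J).$$

Define $L'$ in the same way from $u'$.

By assumption, $u-u'$ has conditional mean zero given any $r-1$ coordinates. So $(u-u')(x_J)$ and $(u-u')(x_{J'})$ are orthogonal unless $|J\cap J'|\ge r$. The proportion of such pairs $J,J'$ is at most $\binom gr(g/N)^r$. Thus

$$\mathrm E(L-L')^2\le CN^{-r}.$$

Choose a constant $u_0$ with $\mathrm E\min(u,u_0)\ge3/4$. Hoeffding's (1963) inequality for the U-statistic with this bounded kernel gives

$$P(L<1/2)\le\exp\big(-\lfloor N/g\rfloor/(8u_0^2)\big).$$

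Pointwise, $(\sqrt L-\sqrt{L'})^2\le2(L-L')^2+1\{L<1/2\}$. Hence

$$H(Q_{\Gamma\oplus I_{N-g}},Q_{\Gamma'\oplus I_{N-g}})\le CK^{-r/2}.$$

Appending the other $b-1$ independent copies, each of either type, and reshuffling cannot increase this distance. Exchanging the copies one at a time therefore gives $H(Q_\Sigma,Q_{\Sigma'})\le CbK^{-r/2}\le CK^{1-r/2}$. ∎

**Claim 4.2.** *Suppose in addition that $G(\Gamma)$ and $G(\Gamma')$ contain different numbers of induced copies of a connected graph $F$. Then the conclusion of Theorem 3.3 holds over $\{\Sigma,\Sigma'\}$ for $n\le cK^{r-2}$.*

*Proof.* The two values of $t_F$ differ by at least $b/K\ge1/(4g)$. By Fact 2.1, the total variation distance between the laws of $n$ networks is at most $(CnK^{2-r})^{1/2}$. This is at most $1/3$ for small $c$. Every test between the two models then has an error probability of at least $1/3$. Take $\varepsilon_0=1/(9g)$. ∎

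It remains to construct $\Gamma$ and $\Gamma'$. We use a signed version of the parity construction of Cai, Fürer and Immerman (1992).

*Construction.* Let $F^+$ be the simple graph obtained as the union of $F$ with a cycle through all $r$ vertices. Its degrees lie between $2$ and $\Delta+2$. Replace each edge of $F^+$ by two parallel *strands*.

For a vertex $v$, let the *fiber* $X_v$ be the set of sign vectors $x=(x_f)$, indexed by the strands at $v$, with $\prod_fx_f=1$. Our matrices are indexed by the disjoint union of the fibers.

Let $\chi_{v,f}$ be the vector equal to $x_f$ at $x\in X_v$, and zero outside $X_v$. A product of coordinates sums to zero over $X_v$ unless it involves all of them or none. There are at least four strands at each vertex, so the $\chi_{v,f}$ are pairwise orthogonal.

For a strand $f$ between $u$ and $v$, and signs $s=(s_f)$, put

$$A^f=\tfrac12\big(\chi_{u,f}\chi_{v,f}^T+\chi_{v,f}\chi_{u,f}^T\big),\qquad A_s=\sum_fs_fA^f.$$

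The matrix $A_s$ has zero diagonal and entries in $\{0,\pm1\}$, and $\|A_s\|_\infty$ is bounded in terms of $\Delta$. Let $\Gamma_s$ be $(I-3\theta A_s)^{-1}$, rescaled to unit diagonal. Its graph is the support of $A_s$. In the norm $\|\cdot\|_\infty$,

$$\Gamma_s=I+3\theta A_s+O_\Delta(\theta^2),\qquad\Gamma_s^{-1}=I-3\theta A_s+O_\Delta(\theta^2).$$

So for $\theta\le\theta_0(\Delta)$, the spectrum of $\Gamma_s$ lies in $(0,2)$, and the direct sums in Lemma 4.4 belong to $\mathcal S(2,\theta,\theta)$. Let $\Gamma$ correspond to all signs positive, and $\Gamma'$ to exactly one negative sign.

*Agreement below order $r$.* We use two properties.

1. Orthogonality gives $A^fA^{f'}=0$ for $f\ne f'$, so
$$(I-3\theta A_s)^{-1}=I+\sum_f\sum_{j\ge1}(3\theta s_f)^j(A^f)^j .$$
Odd powers of $A^f$ are multiples of $A^f$. Hence $s_f$ affects only the entries of $\Gamma_s$ between the two fibers that $f$ joins.

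2. Flipping two coordinates $f,f'$ of every $x\in X_v$ permutes $X_v$, and has the same effect on $A_s$ as flipping $s_f$ and $s_{f'}$. Since $F^+$ is connected, permutations within fibers can move the negative sign to any strand.

Let $(v_1,\dots,v_j)$ be a sequence of vertices that omits some vertex $v$. Move the negative sign to a strand at $v$. The two matrices then coincide outside the rows and columns of $X_v$. So the multiset of submatrices indexed by distinct $k_i\in X_{v_i}$ is the same for $\Gamma$ and $\Gamma'$.

Every sequence of length $r-1$ omits a vertex, so $\Gamma$ and $\Gamma'$ agree below order $r$. Their graphs are obtained by thresholding. They therefore also have equally many induced copies of $F$ that miss some fiber.

*Different counts.* The remaining copies of $F$ take one point $x^v$ from each fiber. For an edge $e=uv$ of $F^+$ with strands $f,f'$, put

$$b_e=s_fs_{f'}\,x^u_fx^u_{f'}\,x^v_fx^v_{f'}.$$

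The points $x^u$ and $x^v$ are adjacent exactly when $b_e=1$. The number of choices that induce a given spanning subgraph $F'$ of $F^+$ is

$$\sum_{(x^v)}\ \prod_{e\in E(F')}\frac{1+b_e}2\prod_{e\in E(F^+)\setminus E(F')}\frac{1-b_e}2=\frac{\prod_v|X_v|}{2^{|E(F^+)|}}\Big(1+(-1)^{|E(F^+)|-|E(F')|}\prod_fs_f\Big).$$

Indeed, a product of the $b_e$ sums to zero unless it contains all or none of the edges at each vertex. By connectedness, only the empty product and the full product remain.

At least one $F'$ is isomorphic to $F$, and all such $F'$ have the same number of edges. The total count therefore changes with the sign of $\prod_fs_f$. Claim 4.2 completes the proof. ∎

### 4.5 Proofs for Section 3.4

We use the following case of the bound of Mingo and Speicher (2012). For a connected multigraph on $[l]$ with no bridge, loops allowed, and complex $K\times K$ matrices $A^e$ attached to its oriented edges,

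$$\Big|\sum_{\mathbf k\in[K]^l}\ \prod_{e=ij}A^e_{k_ik_j}\Big|\le K\prod_e\|A^e\|. \tag{4.4}$$

*Proof of Theorem 3.4(a).* Let $\mathcal V$ be the uniform closure of $\bigcup_r\mathcal V_r$ on $\mathcal C(M,\theta)$. Let $\mathcal P$ be the real span of the functions $A\mapsto T_A(W_\alpha)$, where $\alpha$ has any length and even entries. These functions are defined on complex symmetric matrices of every size. By (4.2), $\Sigma\mapsto p(\Sigma)$ lies in $\mathcal V$ for each $p\in\mathcal P$. We show that $\Sigma\mapsto p(D)$ does too.

*Step 1: properties of $\mathcal P$.* For even $j_1,\dots,j_l$, let $p_{j_1,\dots,j_l}(A)$ be the polynomial in $A$ that equals $K^{-1}\kappa_\xi(x^{j_1},\dots,x^{j_l})$ when $\xi\sim N(0,A)$. By Fact 2.2 and (4.2), these polynomials span $\mathcal P$.

By Wick's formula, $Kp_{j_1,\dots,j_l}$ is a sum of expressions as in (4.4) over connected multigraphs with degrees $j_1,\dots,j_l$. A multigraph with even degrees has no bridge. So (4.4) shows that each $p\in\mathcal P$ is bounded on spectral-norm balls, uniformly in $K$. Replacing one factor at a time shows that it is also uniformly Lipschitz on them.

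Moreover, $\mathcal P$ is closed under the substitution $A\mapsto aA+bI$ for real $a,b$. Indeed, $(aA+bI)[\mathbf k,\pi]=aA[\mathbf k,\pi]+bI$ for admissible $\pi$, and $W_\alpha(aZ+bI)$ is a linear combination of the $W_\beta(Z)$ with $\alpha-\beta$ even.

*Step 2: continuation.* Put $A_\lambda=(D+\lambda I)^{-1}$, so that $A_0=\Sigma$. The laws $N(0,A_\lambda)$ form an exponential family with statistic $-\frac12\sum_k\xi_k^2$. Hence

$$\frac d{d\lambda}\,p_{j_1,\dots,j_l}(A_\lambda)=-\tfrac12\,p_{j_1,\dots,j_l,2}(A_\lambda). \tag{4.5}$$

For $\operatorname{Re}\lambda>-1/(2M)$ we have $\|A_\lambda\|\le2M$. So $p(A_\lambda)$ is holomorphic on this half-plane and bounded uniformly in $\Sigma$. Its Taylor series at any $\lambda_0\ge0$ thus converges for $|\lambda-\lambda_0|\le1/(4M)$, uniformly in $\Sigma$.

Suppose that $\Sigma\mapsto p(A_{\lambda_0})$ lies in $\mathcal V$ for all $p\in\mathcal P$. By (4.5), so do all the Taylor coefficients, and hence so does $\Sigma\mapsto p(A_\lambda)$ for $\lambda_0\le\lambda\le\lambda_0+1/(4M)$. Starting from $\lambda_0=0$, we obtain this for every $\lambda\ge0$.

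*Step 3: reaching $D$.* Put

$$B_\lambda=\lambda I-\lambda^2A_\lambda=D-D^2(D+\lambda I)^{-1}.$$

By Steps 1 and 2, $\Sigma\mapsto p(B_\lambda)$ lies in $\mathcal V$. Since $\|B_\lambda-D\|\le M^2/\lambda$, the Lipschitz bound gives $p(B_\lambda)\to p(D)$ uniformly as $\lambda\to\infty$. So $\Sigma\mapsto p(D)$ lies in $\mathcal V$.

By A2, Lemma 4.3 applies to $A=D$ with $\tau=0$, and $G_D=G$. Hence $\Sigma\mapsto t_F(G)$ lies in $\mathcal V$. It is therefore uniformly within $\varepsilon/2$ of an element of $\mathcal V_{q+2}$ for some $q$. Apply Lemma 3.1 with accuracy $\varepsilon/2$. ∎

*Proof of Theorem 3.4(b).* Let $r=\lfloor\log_3(1/\theta)\rfloor+1\ge3$ and $R=(3^{-|i-j|})_{i,j\le r}$. For nonempty $J\subset[r]$, the principal submatrix $R^J$ is the covariance matrix of a Markov chain, with consecutive correlations $\rho_e\in[\theta,1/3]$.

We have $\|R^J\|_\infty<2$. The inverse of $R^J$ is tridiagonal, with off-diagonal entries $-\rho_e/(1-\rho_e^2)$. Its absolute row sums are $1+\sum_{e\ni a}\rho_e/(1-\rho_e)\le2$. Thus $R^J\in\mathcal C(2,\theta)$, and its spectrum lies in $(0,2)$.

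We use the familiar device of comparing odd and even subsets. Let $\Gamma$ be the direct sum of the $R^J$ with $|J|$ odd, and $\Gamma'$ the direct sum of those with $|J|$ even and positive. Both have order $g=r2^{r-2}$. Their graphs are unions of $2^{r-1}$ and $2^{r-1}-1$ paths, respectively, so their edge counts differ by one.

Factorial cumulants add over independent components. By (2.1), a factorial cumulant of order $j$ of component $J$ has the form $\sum_{\mathbf k\in J^j}w(\mathbf k)$, where $w$ does not depend on $J$. For $j<r$, the entries of $\mathbf k$ form a nonempty proper subset of $[r]$, which lies in equally many odd and even sets $J$.

So $\Gamma$ and $\Gamma'$ have the same factorial cumulants of orders below $r$, for all bounded test functions. They then have the same factorial moments of these orders, which means that they agree below order $r$. Claim 4.2, with $F$ a single edge, gives the result. ∎

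*Proof of Corollary 3.1.* There are finitely many connected rooted graphs of radius at most $\ell$ and degree at most $M/\theta$. For two of them, let $\mathrm{ind}(F,F')$ count the induced embeddings of $F$ in $F'$ that preserve the root. If $\varrho$ is the $\ell$-neighborhood distribution of $G$, then

$$t_F(G)=\sum_{F'}\mathrm{ind}(F,F')\,\varrho(F'),$$

with $t_F=1$ for a single vertex. Ordered by number of vertices, the matrix $\mathrm{ind}$ is triangular with positive diagonal. So $\varrho$ is a fixed linear function of finitely many densities $t_F$, and the first statement follows from Theorem 3.4(a).

For the second, we use the planar case of Theorem 3.1 of Newman and Sohler (2013). For every degree bound and every $\varepsilon>0$, there are $\ell$ and $\delta>0$ with the following property. Two planar graphs obeying the degree bound, on the same sufficiently large number $K$ of vertices, whose $\ell$-neighborhood distributions are within $\delta$, become isomorphic after changing at most $\varepsilon K$ edges.

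Estimate this distribution within $\delta/2$. Then output a planar graph on $K$ vertices, of degree at most $M/\theta$, whose distribution is closest to the estimate. ∎

## References

Anderson, T. W. and Ghurye, S. G. (1977). Identification of parameters by the distribution of a maximum random variable. *J. R. Stat. Soc. B* 39, 337–342.

Bandeira, A. S., Blum-Smith, B., Kileel, J., Niles-Weed, J., Perry, A. and Wein, A. S. (2023). Estimation under group actions: recovering orbits from invariants. *Appl. Comput. Harmon. Anal.* 66, 236–319.

Cai, J.-Y., Fürer, M. and Immerman, N. (1992). An optimal lower bound on the number of variables for graph identification. *Combinatorica* 12, 389–410.

Good, I. J. (1975). A new formula for cumulants. *Math. Proc. Cambridge Philos. Soc.* 78, 333–337.

Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

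Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58, 13–30.

Kolaczyk, E. D., Lin, L., Rosenberg, S., Walters, J. and Xu, J. (2020). Averages of unlabeled networks: geometric characterization and asymptotic behavior. *Ann. Statist.* 48, 514–538.

Malyshev, V. A. and Minlos, R. A. (1991). *Gibbs Random Fields: Cluster Expansions.* Kluwer.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. *Ann. Statist.* 34, 1436–1462.

Mingo, J. A. and Speicher, R. (2012). Sharp bounds for sums associated to graphs of matrices. *J. Funct. Anal.* 262, 2272–2288.

Newman, I. and Sohler, C. (2013). Every property of hyperfinite graphs is testable. *SIAM J. Comput.* 42, 1095–1112.

Pananjady, A., Wainwright, M. J. and Courtade, T. A. (2016). Linear regression with an unknown permutation: statistical and computational limits. arXiv:1608.02902.

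Schweinberger, M. and Handcock, M. S. (2015). Local dependence in random graph models: characterization, properties and statistical inference. *J. R. Stat. Soc. B* 77, 647–676.

Unnikrishnan, J., Haghighatshoar, S. and Vetterli, M. (2015). Unlabeled sensing with random linear measurements. arXiv:1512.00115.

Wang, N. and Polonik, W. (2017). Neighborhood selection with application to social networks. arXiv:1711.06305.

Yakowitz, S. J. and Spragins, J. D. (1968). On the identifiability of finite mixtures. *Ann. Math. Statist.* 39, 209–214.
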